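# On the Mixing-Free Sample Complexity of Removing the Bias of Actor-Critic with Restart Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for actor-critic with a linear critic typically contain an error floor. In the average reward analysis of Qiu, Yang, Ye and Wang, the floor is proportional to the critic's squared error summed over all states, and it is described as irremovable. In this paper, we determine the cost of removing it under that unweighted error bound, when sampling can be restarted from the stationary distribution. Our bounds do not depend on the mixing time or the number of states. We show that a temporary lookup table trained by TD(0) estimates the policy gradient from $K$ transitions with mean squared error $O(K^{-3/5})$, and that this rate is minimax optimal. The resulting actor-critic algorithm reaches $\mathbb E\|\nabla J\|^2\le\epsilon^2$ with $O(\epsilon^{-16/3})$ transitions. Our main result is a matching lower bound, up to logarithmic factors. It holds for all algorithms that access the policy only through sampled transitions and their score vectors, and that restart whenever the policy changes. In this model the optimal floor-free rate after $N$ transitions is therefore $N^{-3/8}$, and the usual rate $N^{-1/2}$ is unattainable.

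## 1 Introduction

Actor-critic algorithms [Konda and Tsitsiklis, 2000] improve a parameterized policy by gradient ascent, with a learned value function supplying the gradient estimate. When that function is linear in a fixed set of features, the estimate is biased. Qiu et al. [2019, Theorem 4.6] quantify the effect for the average reward $J$. Their actor draws a restarted transition at each step, and they prove

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\lesssim\frac{\rho\Delta+\sigma^2}{\sqrt T}+G^2(\varepsilon_\mu+\varepsilon_\omega)+G^2\mathcal E. \tag{1}$$

Here $\rho$ is the smoothness of $J$, $\Delta$ is the initial gap, $\sigma^2$ is the gradient variance, and $G$ bounds the score. The terms $\varepsilon_\mu,\varepsilon_\omega$ are the estimation errors of the critic, and $\mathcal E$ bounds its squared approximation error summed over states.

Later work improved the sample complexity but kept a floor [Wu et al., 2020, Xu et al., 2020, Olshevsky and Gharesifard, 2023]. The floor can be removed with long traces [Baxter and Bartlett, 2001] or with compatible features and multi-step TD [Wang et al., 2024]. Those guarantees depend on the mixing time. In contrast, (1) displays neither a mixing time nor the number of states. This leaves open whether the last term of (1) can be removed without introducing these quantities, and at what cost.

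We answer both questions under restart sampling. The answer relies on a particular feature of (1): $\mathcal E$ is an *unweighted* sum over states. Only a few states can then carry a large error, although these states are unknown and vary with the policy. For a target $\epsilon^2$ below the floor, the relevant sample size is

$$N_*(\epsilon)=\frac{\rho\Delta G^2}{\epsilon^4}\Big(\frac{G^2\mathcal E}{\epsilon^2}\Big)^{2/3}. \tag{2}$$

This is the usual cost of nonconvex stochastic optimization, multiplied by the $2/3$ power of the ratio between the floor and the target.

**Main Contribution.** We take rewards and $\mathcal E$ to be at most one in magnitude and fix the conditioning of the linear critic. **(1)** We give a one-step actor-critic algorithm that reaches $\mathbb E\|\nabla J\|^2\le\epsilon^2$ with $O(N_*(\epsilon))$ restarted transitions. Its analysis rests on a variation inequality that holds for every finite stationary Markov chain. **(2)** We show that its gradient error $G^2\mathcal E^{2/5}K^{-3/5}$ is minimax optimal for $K\ge1/\mathcal E$, even with a known policy class and a generative model. **(3)** For $\Delta\le1$, $\rho\Delta\le G^2$ and small $\epsilon$, we prove that $\widetilde\Omega(N_*(\epsilon))$ transitions are necessary for any algorithm that sees only transitions and scores and restarts at each policy change. The closest earlier lower bound, also for score feedback, is $\Omega(\epsilon^{-4})$ [Paczolay et al., 2026]. Supplementary Material §A discusses further related work.

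## 2 Background

Consider a finite MDP with rewards $|r(s,a,s')|\le1$ and differentiable policies $\pi_\theta$, $\theta\in\mathbb R^m$. Let $P_\theta$ be the induced transition matrix and $\psi=\nabla\log\pi_\theta(a\mid s)$ the score. Unlabeled norms are Euclidean. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

**Assumption 2.1.** *Each $P_\theta$ is irreducible and aperiodic, with stationary distribution $d_\theta$. The chains mix geometrically, uniformly in $\theta$. No bound is imposed on the mixing constants.*

Let $\Upsilon_\theta$ be the stationary law of $(s,a,s')$, and let $J(\theta)=\mathbb E_{\Upsilon_\theta}r$. The value function $V^\theta$ solves $(I-P_\theta)V^\theta=\mathbb E[r\mid s]-J(\theta)$ with $d_\theta^\top V^\theta=0$. The exact TD error $\delta^\theta=r-J(\theta)+V^\theta(s')-V^\theta(s)$ satisfies [Sutton et al., 2000]

$$\mathbb E[\delta^\theta\mid s]=0,\qquad \nabla J(\theta)=\mathbb E_{\Upsilon_\theta}[\delta^\theta\psi]. \tag{3}$$

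For a feature map $\phi$, let $A_\theta=\mathbb E_{\Upsilon_\theta}[\phi(s)(\phi(s)-\phi(s'))^\top]$. The TD(0) solution is $\omega^*(\theta)=A_\theta^{-1}\mathbb E_{\Upsilon_\theta}[\phi(s)(r-J(\theta))]$.

**Assumption 2.2.** *We have $\|\phi(s)\|\le1$. For some $\kappa\ge1$ and all $\theta,\omega$, we have $\omega^\top A_\theta\omega\ge\|\omega\|^2/\kappa$ and*

$$\sum_{s}\big(V^\theta(s)-\phi(s)^\top\omega^*(\theta)\big)^2\le\mathcal E\le1.$$

**Assumption 2.3.** *All scores satisfy $\|\psi\|\le G$, the gradient $\nabla J$ is $\rho$-Lipschitz, and $\sup J-J(\theta_0)\le\Delta$.*

Apart from the normalization of $r$ and $\mathcal E$, these conditions are those of Qiu et al. [2019]. They imply $\|\omega^*(\theta)\|\le2\kappa$ and $|\delta^\theta|\le8\kappa$, so the variance $\sigma^2$ in (1) is bounded as well. We interpret a restart as a draw from the stationary law.

**Definition 2.4** (Restart Oracle). *In each call, the algorithm either chooses $\theta$ and draws a new transition from $\Upsilon_\theta$, or continues the current trajectory for one step with the same $\theta$. It observes $(s,a,s',r,\psi)$. It knows $\phi$, and has no other access to the policy.*

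The algorithm of Qiu et al. [2019] fits this model when each critic trajectory begins with a restart.

## 3 Actor-Critic Algorithm

We keep the nested loops and the linear critic, and add a lookup table that is cleared at every policy update. The algorithm uses $3K$ restarted transitions per iteration and takes $\kappa,\rho,\mathcal E$ as inputs.

### 3.1 Actor Step

For $t=0,\dots,T-1$, the actor runs Algorithm 1 at $\theta_t$, obtains $\widehat g_t$, and sets

$$\theta_{t+1}=\theta_t+\widehat g_t/\rho. \tag{4}$$

### 3.2 Critic Step

Let $\Pi$ be the projection onto the ball of radius $2\kappa$, and let $\mathbf e_s$ be the indicator vector of state $s$.

**Algorithm 1** TD(0) with a Temporary Table

1. **Input:** $\theta$, a sample size $K$, and $H\in[1,K]$.
2. Let $\widehat\mu$ be the mean reward of $K$ fresh transitions.
3. Set $\omega_0=0$. For $j=0,\dots,K-1$, draw a fresh transition and set
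$$\omega_{j+1}=\Pi\Big(\omega_j+\tfrac{2\kappa}{j+2}\big[r-\widehat\mu+(\phi(s')-\phi(s))^\top\omega_j\big]\phi(s)\Big).$$
4. Set $\widehat\omega=\omega_K$, $v_0=0$ and $\beta=H/(4K)$. For $j=0,\dots,K-1$, draw a fresh transition and set
$$\delta_j=r_j-\widehat\mu+(\phi(s'_j)-\phi(s_j))^\top\widehat\omega+v_j(s'_j)-v_j(s_j),\qquad v_{j+1}=v_j+\beta\delta_j\mathbf e_{s_j}.$$
5. **Return:** $\widehat g=K^{-1}\sum_{j<K}\delta_j\psi_j$.

The table has at most $K$ nonzero entries. It is stopped early, and $H$ controls the balance between its bias and its variance.

## 4 Theoretical Results

The main difficulty in the upper bound is that the table can amplify noise when the chain mixes slowly. The actor, however, depends only on differences of the table across transitions. The following lemma controls these differences.

**Lemma 4.1** (Variation Inequality). *Let $(s,s')$ be a stationary transition of a finite Markov chain $P$ with invariant law $d$, and let $\mathcal L=\operatorname{diag}(d)(I-P)$. For every $f\ge0$,*

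$$\mathbb E|f(s)-f(s')|\le2\,\|\mathcal Lf\|_1^{2/3}\,\|f\|_1^{1/3}.$$

The proof is in Supplementary Material §B. Cauchy–Schwarz alone gives the exponent $1/2$ on $\|f\|_1$, which would yield only the rate $K^{-1/2}$ below.

**Lemma 4.2** (Linear Critic). *Under Assumptions 2.1 and 2.2, steps 2 and 3 of Algorithm 1 give $\varepsilon_\mu:=\mathbb E(\widehat\mu-J(\theta))^2\le1/K$ and $\varepsilon_\omega:=\mathbb E\|\widehat\omega-\omega^*(\theta)\|^2\le146\kappa^4/K$.*

**Theorem 4.3** (Convergence without a Floor). *Under Assumptions 2.1–2.3, Algorithm 1 satisfies*

$$\mathbb E\|\widehat g-\nabla J(\theta)\|^2\lesssim\frac{G^2\mathcal E}{H}+G^2H^{2/3}\Big(\frac{\kappa^2}{K}+\varepsilon_\mu+\varepsilon_\omega\Big). \tag{5}$$

*With $H=\max\{1,(\mathcal EK)^{3/5}\}$, this error is at most $C\kappa^4G^2(K^{-1}+\mathcal E^{2/5}K^{-3/5})$, and the iterates (4) satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2\rho\Delta}{T}+C\kappa^4G^2\Big(\frac1K+\frac{\mathcal E^{2/5}}{K^{3/5}}\Big).$$

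*In particular, if $\epsilon^2\le\min\{\rho\Delta,G^2\mathcal E\}$, then $O(\kappa^{20/3}N_*(\epsilon))$ restarted transitions make the left side at most $\epsilon^2$.*

Both statements are proved in §C. We turn to lower bounds, starting with a single gradient.

**Theorem 4.4** (Lower Bound for Gradient Estimation). *Let $G>0$, $\mathcal E\in(0,1]$ and $K\ge1/\mathcal E$. There are two MDPs with the same known features and the same known one-parameter policy class, satisfying Assumptions 2.1–2.3 with $\kappa=\Delta=1$ and $\rho=G^2$, for which the following holds. Every estimator using $K$ transitions from adaptively chosen state-action pairs has, on one of the two MDPs,*

$$\mathbb E|\widehat g-J'(0)|^2\ge c\,G^2\mathcal E^{2/5}K^{-3/5}.$$

The proof is in §D. This theorem does not rule out an algorithm that shares information between iterations. Our main result shows that, under the restart oracle, such sharing saves at most logarithmic factors in the worst case.

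**Theorem 4.5** (Lower Bound for Policy Optimization). *Fix $G,\rho>0$ and $\mathcal E,\Delta\in(0,1]$ with $\rho\Delta\le G^2$. Let $\epsilon$ be sufficiently small in terms of these parameters. Suppose a randomized algorithm makes at most*

$$c\,N_*(\epsilon)/\log^9(1/\epsilon)$$

*calls to the restart oracle and outputs $\widehat\theta$. Then there is an instance satisfying Assumptions 2.1–2.3, with one feature, $\kappa=1$ and $\omega^*\equiv0$, on which $\mathbb E\|\nabla J(\widehat\theta)\|^2>\epsilon^2$.*

The proof is in §E. These results have the following consequences and limits.

- **Optimal rate:** For fixed $\kappa$, in the range of Theorem 4.5, the two bounds match up to logarithms in each of $\epsilon,\mathcal E,G,\rho,\Delta$. For large $N$, the optimal squared gradient after $N$ calls is $\widetilde\Theta\big(G^{5/4}\mathcal E^{1/4}(\rho\Delta/N)^{3/8}\big)$.
- **Role of the linear critic:** In both lower bounds, $\omega^*$ is known in advance. Better estimation of it cannot improve the exponents.
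- **Role of mixing:** The mixing time and the size of the hard instances grow with the required accuracy. This is consistent with the mixing-dependent $\widetilde O(\epsilon^{-4})$ bound of Wang et al. [2024].
- **Scope:** Theorem 4.3 needs the unweighted error bound, which is stronger than the stationary-weighted bound common in later work. Theorem 4.5 does not cover methods that read action probabilities or change $\theta$ within a trajectory. Its scores are bounded but not uniformly Lipschitz, as Assumption 2.3 permits.

## References

E. Arda and A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. *arXiv:2610.04117*, 2026.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.

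J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 2001.

J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. In *COLT*, 2018.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

V. R. Konda and J. N. Tsitsiklis. Actor-critic algorithms. In *NeurIPS*, 2000.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. In *ICML*, 2021.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.

A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM Journal on Control and Optimization*, 2023.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *arXiv:2610.03165*, 2026.

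S. Qiu, Z. Yang, J. Ye, and Z. Wang. On the finite-time convergence of actor-critic algorithm. In *NeurIPS Optimization Foundations for Reinforcement Learning Workshop*, 2019.

D. Silver, R. S. Sutton, and M. Müller. Sample-based learning and search with permanent and transient memories. In *ICML*, 2008.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *NeurIPS*, 2000.

Y. Wang, Y. Wang, Y. Zhou, and S. Zou. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. In *ICML*, 2024.

Y. Wu, W. Zhang, P. Xu, and Q. Gu. A finite-time analysis of two time-scale actor-critic methods. In *NeurIPS*, 2020.

T. Xu, Z. Wang, and Y. Liang. Improving sample complexity bounds for (natural) actor-critic algorithms. In *NeurIPS*, 2020.

# Supplementary Material

## A Related Work

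**Lower bounds.** Paczolay et al. [2026] transfer stochastic optimization lower bounds to a model with reward and score feedback. Our oracle also reveals states and actions, and our instances must have a small value function for every policy. Arda and Eryilmaz [2026] prove a mixing-dependent lower bound for estimating a realizable linear critic. The objective in §E adapts the two-sided chain of Carmon et al. [2020] and the smooth selection of the last active link from Arjevani et al. [2023]. We make the chain periodic, so that it is compatible with bounded rewards on all of $\mathbb R^m$.

**Upper bounds.** Combining a permanent value estimate with a temporary one goes back at least to Silver et al. [2008]. Liu and Olshevsky [2021] analyze TD through the Dirichlet form, as we do for the bias term. Lemma 4.2 is a standard argument in the style of Bhandari et al. [2018]. Lemma 4.1 uses a discrete form of Tanaka's formula. A related mixing-free result is the perturbation bound of O'Cinneide [1993], which depends on the number of states.

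## B Proof of Lemma 4.1

Let $X=f(s)$, $X'=f(s')$ and $\eta=\|\mathcal Lf\|_1$. For every real $y$,

$$(X'-y)_+-(X-y)_+-\mathbf 1\{X>y\}(X'-X)=|X'-y|\,\mathbf 1\{X\wedge X'\le y<X\vee X'\}.$$

Since $X$ and $X'$ have the same law, the left side has expectation $\sum_{s:f(s)>y}(\mathcal Lf)(s)$. This is at most $\eta/2$, because the entries of $\mathcal Lf$ sum to zero.

For an interval $I$, let $\ell_I$ be the length of $I\cap[X\wedge X',X\vee X']$. The integral of the right side over $y\in I$ is at least $\ell_I^2/2$. Hence

$$\mathbb E\ell_I^2\le\eta|I|. \tag{6}$$

If $\eta=0$, this proves the lemma. Otherwise fix $y_0>0$. By (6), $\mathbb E\ell_{[0,y_0]}\le\sqrt{\eta y_0}$.

At most $\|f\|_1/y_0$ values of $f$ exceed $y_0$. They divide the range above $y_0$ into at most that many intervals with no value of $f$ in their interiors. For such an interval, $\ell_I\in\{0,|I|\}$, so (6) gives $\mathbb E\ell_I\le\eta$. Summing over the intervals,

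$$\mathbb E|X-X'|\le\sqrt{\eta y_0}+\eta\|f\|_1/y_0.$$

Take $y_0=\eta^{1/3}\|f\|_1^{2/3}$. ∎

## C Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** The bound on $\varepsilon_\mu$ follows from independence. The conditional mean of the TD direction is $-A_\theta(\omega_j-\omega^*)+(J-\widehat\mu)\mathbb E\phi$. Twice its inner product with $\omega_j-\omega^*$ is at most $-\|\omega_j-\omega^*\|^2/\kappa+\kappa(J-\widehat\mu)^2$. The sampled direction has norm at most $6\kappa$. Thus $x_j=\mathbb E\|\omega_j-\omega^*\|^2$ satisfies

$$x_{j+1}\le\frac{j}{j+2}x_j+\frac{2\kappa^2}{(j+2)K}+\frac{144\kappa^4}{(j+2)^2}.$$

Multiplying by $(j+1)(j+2)$ and summing gives $K(K+1)x_K\le146\kappa^4K$. ∎

**Proof of Theorem 4.3.** Fix $\theta$ and condition on $(\widehat\mu,\widehat\omega)$. Define $\mathcal L$ as in Lemma 4.1, and let

$$Q=I-\beta\mathcal L,\qquad Bf=\mathbb E[\psi\,(f(s)-f(s'))],\qquad \mathcal D(f)=\mathbb E(f(s)-f(s'))^2=2f^\top\mathcal Lf.$$

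The matrix $Q$ is doubly stochastic, since $\mathcal L$ has zero row and column sums and $\beta\le1/4$.

*Step 1: Error decomposition.* Let $u_j(s)=V^\theta(s)-\phi(s)^\top\omega^*-v_j(s)$, so that $\|u_0\|^2\le\mathcal E$. Then

$$\delta_j=\delta^\theta_j+\zeta_j+u_j(s_j)-u_j(s'_j),\qquad \zeta_j=J-\widehat\mu+(\phi(s_j')-\phi(s_j))^\top(\widehat\omega-\omega^*).$$

We have $|\zeta_j|\le\bar\zeta:=|\widehat\mu-J|+2\|\widehat\omega-\omega^*\|\le10\kappa$. Put $b=\mathbb E[\zeta\,\mathbf e_s]$, so that $\|b\|_1\le\bar\zeta$. By (3),

$$\delta_j\mathbf e_{s_j}=\mathcal Lu_j+b+\xi_j,\qquad \delta_j\psi_j=\nabla J+\mathbb E[\zeta\psi]+Bu_j+\xi'_j,$$

where $\xi_j,\xi'_j$ are martingale differences. Hence $u_{j+1}=Qu_j-\beta(b+\xi_j)$. With $R_l=\beta\sum_{i<l}Q^i$, we obtain

$$\widehat g-\nabla J=\mathbb E[\zeta\psi]+\frac1K\sum_{j<K}\Big(BQ^ju_0-BR_{K-1-j}(b+\xi_j)+\xi'_j\Big). \tag{7}$$

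*Step 2: Bias.* Since $\mathcal Lf=\mathbb E[(f(s)-f(s'))\mathbf e_s]$, we have $\|\mathcal Lf\|^2\le\mathcal D(f)$. Therefore $\|Qf\|^2\le\|f\|^2-\beta(1-\beta)\mathcal D(f)$. Telescoping and using $\|Bf\|^2\le G^2\mathcal D(f)$ gives

$$\frac1K\sum_{j<K}\|BQ^ju_0\|^2\le\frac{G^2\mathcal E}{\beta(1-\beta)K}\le\frac{16G^2\mathcal E}{3H}. \tag{8}$$

*Step 3: Noise amplification.* The vector $f=R_l\mathbf e_s$ is nonnegative, with $\|f\|_1=\beta l\le H/4$. Also $\mathcal Lf=\mathbf e_s-Q^l\mathbf e_s$, so $\|\mathcal Lf\|_1\le2$. Lemma 4.1 gives

$$\|BR_l\mathbf e_s\|\le2GH^{1/3}\qquad\text{for all } s \text{ and } l\le K. \tag{9}$$

*Step 4: Size of the TD errors.* Given the past, $\mathbb E\delta_j^2\le2\mathcal D(u_j)+C\kappa^2$. Also $2\beta|u_j^\top b|\le\|u_j\|^2/K+K\beta^2\bar\zeta^2$. Expanding $\|u_j-\beta\delta_j\mathbf e_{s_j}\|^2$ therefore gives

$$\mathbb E\|u_{j+1}\|^2\le(1+K^{-1})\,\mathbb E\|u_j\|^2-\frac\beta2\mathbb E\mathcal D(u_j)+\beta^2(K\bar\zeta^2+C\kappa^2).$$

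Unroll this recursion and use $(1+K^{-1})^K\le3$ and $\mathcal E\le1\le H$. This yields $K^{-1}\sum_j\mathbb E\mathcal D(u_j)\lesssim\kappa^2+K\bar\zeta^2$. The same bound then holds for $K^{-1}\sum_j\mathbb E\delta_j^2$.

*Step 5: Conclusion.* By (9), the terms of (7) containing $\zeta$ or $b$ have total norm at most $3GH^{1/3}\bar\zeta$. By orthogonality, (9) and Step 4, the martingale terms have second moment at most

$$CG^2H^{2/3}K^{-2}\sum_j\mathbb E\delta_j^2\lesssim G^2H^{2/3}(\kappa^2/K+\bar\zeta^2).$$

Adding (8) and averaging over $(\widehat\mu,\widehat\omega)$ proves (5). Lemma 4.2 gives the stated error for the chosen $H$.

Finally, smoothness and (4) imply

$$J(\theta_{t+1})\ge J(\theta_t)+\frac1{2\rho}\big(\|\nabla J(\theta_t)\|^2-\|\widehat g_t-\nabla J(\theta_t)\|^2\big).$$

Summing over $t$ proves the convergence bound. For the sample count, take $T=\lceil4\rho\Delta/\epsilon^2\rceil$ and $K=\lceil C\kappa^{20/3}(G/\epsilon)^{10/3}\mathcal E^{2/3}\rceil$. ∎

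## D Proof of Theorem 4.4

Both lower bounds use a slow random walk with the transition rule of Barker [1965]. Fix integers $q\ge1$ and $k\ge3$. On the cycle $\mathbb Z_{qk}$, define

$$f_g(x)=\sin(2\pi x/k)\,\mathbf 1\{(g-1)k\le x<gk\},\qquad g=1,\dots,q.$$

For $h\in[-\frac12,\frac12]^q$, let

$$\nu_h(x)=\frac{1+\sum_gh_gf_g(x)}{qk},\qquad P_h(x,x\pm1)=\frac12\cdot\frac{\nu_h(x\pm1)}{\nu_h(x)+\nu_h(x\pm1)}.$$

The walk stays in place with the remaining probability.

**Lemma D.1.** *The following statements hold.*

1. *$P_h$ is reversible with respect to $\nu_h$, and $\nu_h^\top f_g=h_g/(2q)$.*
2. *If $h$ depends smoothly on $\theta$, each of the three moves has score at most $Ck^{-1}\max_g\|\nabla h_g\|$ in norm.*
3. *If $\nu_h^\top u=0$ and $\chi\in[0,1)$, then $\|\sum_{j\ge0}(1-\chi)^jP_h^ju\|\le C(qk)^2\|u\|$.*

*Proof.* Detailed balance is immediate, and $\sum_xf_g(x)=0$ and $\sum_xf_g(x)^2=k/2$. This proves (1).

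For neighbors $x,x'$, the ratio $\nu_h(x')/\nu_h(x)$ involves a single $h_g$, because the sine vanishes at the ends of each segment. The derivative of its logarithm in $h_g$ is

$$\frac{f_g(x')-f_g(x)}{(1+h_gf_g(x))(1+h_gf_g(x'))},$$

which is at most $8\pi/k$ in absolute value. All three moves have probability at least $1/8$, so (2) follows.

The weights $\nu_h(x)$ and the flows $\nu_h(x)P_h(x,x+1)$ are within absolute factors of those of the simple random walk on the cycle. Comparing Dirichlet forms and variances shows that the spectral gap is at least $c/(qk)^2$. The chain is reversible and aperiodic, so (3) holds in $L^2(\nu_h)$. That norm is within an absolute factor of $\|\cdot\|/\sqrt{qk}$. ∎

**Proof of Theorem 4.4.** Take $q=1$ and

$$k=\lceil3(\mathcal EK)^{1/5}\rceil,\qquad \eta=c_0/\sqrt K,\qquad h(\theta)=\tfrac12\sin(c_0Gk\theta),$$

where $c_0$ is a small absolute constant. The action is the move of the walk $P_{h(\theta)}$.

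A state consists of a position $x$ and two signs, both redrawn at every step independently of the action. The first new sign has mean $w\eta f_1(x)$, where $x$ is the position before the move, and it is the reward. Here $w\in\{\pm1\}$ indexes the two MDPs. The second sign is independent and fair, and it is the only feature. Thus $A_\theta=1$ and $\omega^*=0$.

The nonzero transition probabilities are bounded below uniformly in $\theta$, so Assumption 2.1 holds. By Lemma D.1, $J(\theta)=w\eta h(\theta)/2$, the scores are at most $G$, and $\|V^\theta\|^2\le C\eta^2k^5\le\mathcal E$. Also $|J''|\le G^2\eta k^2\le G^2$.

For any queried state and action, the two transition laws have KL divergence at most $C\eta^2$. By the chain rule and Pinsker's inequality, the laws of the full transcripts are at total variation distance at most $1/2$. The two gradients at zero are $\pm c_0Gk\eta/4$. Le Cam's two-point argument gives a mean squared error of at least $cG^2k^2\eta^2$, which is the claim. ∎

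On these MDPs, the uncorrected actor update has mean zero. Taking $K=\lceil1/\mathcal E\rceil$ shows that its squared bias can indeed be of order $G^2\mathcal E$.

## E Proof of Theorem 4.5

We construct an objective with $M$ hidden keys that must be learned in order. The part of the objective that depends on the next key is produced by a slow walk, so each key costs about as many samples as in Theorem 4.4. At any $\theta$, at most one walk has a nonzero value function. This keeps the total approximation error below $\mathcal E$.

### E.1 A Bounded Chain Objective

Fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The variable $y$ consists of $M$ blocks $y_i\in\mathbb R^D$. The keys $w_i\in\{\pm1\}^{2D}$ are independent and uniform. For $g\le D$, define

$$b_{i,g}=\cos y_{i,g},\qquad b_{i,D+g}=\sin y_{i,g},\qquad c_{i,g}=\frac{w_{i,g}b_{i,g}+w_{i,D+g}b_{i,D+g}}{\sqrt2}.$$

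Thus $c_{i,g}$ is the cosine of $y_{i,g}$ shifted by one of four equally spaced random phases. Let

$$z_i=\frac1D\sum_{g\le D}c_{i,g},\qquad \sigma_i^\pm=\frac1D\sum_{g\le D}\gamma(\pm20c_{i,g}-15),$$

$$\Gamma_i^\pm=\gamma(12\sigma_i^\pm-5),\qquad \Gamma_i=\Gamma_i^++\Gamma_i^-,\qquad u_i=4\sum_\pm\gamma(12\sigma_i^\pm-4).$$

Set $\Gamma_0^+=\Gamma_0=1$, $\Gamma_0^-=0$ and $u_0=4$. The objective and the switches are

$$F=\sum_{i=1}^M\big[\Gamma_{i-1}^+(z_i+1)+\Gamma_{i-1}^-(z_i-1)\big],\qquad \tau_i=\gamma(u_{i-1}-1)\Big[1-\gamma\Big(\sum_{j\ge i}u_j^2\Big)\Big].$$

We say that $y$ *touches* block $i$ if $\max_\pm\sigma_i^\pm\ge1/3$. Near a point that does not touch block $i$, both $u_i$ and $\Gamma_i$ vanish. Also, $\Gamma_i$ vanishes near every point where $u_i<4$.

**Lemma E.1.** *The following statements hold.*

1. *$|F|\le2M$, $\|\nabla F\|\le C\sqrt M$, and $\|\nabla^2F\|\le C$.*
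2. *At every point at most one $\tau_i$ is nonzero, and $\|\nabla\tau_i\|\le C$.*
3. *If $y$ does not touch block $M$, then $\|\nabla F(y)\|\ge3/(5D)$.*
4. *A fixed $y$ touches a given block with probability at most $2e^{-D/72}$.*

*Proof.* The functions $z_i,\Gamma_i^\pm,u_i$ depend only on block $i$. Their gradients and Hessians are bounded by an absolute constant. Each block occurs in at most two terms of $F$, which proves (1).

If $\tau_j>0$, then $u_{j-1}>1$, so $\tau_i=0$ for all $i<j$. The gradient of $\sum_{j\ge i}u_j^2$ has norm at most $C(\sum_{j\ge i}u_j^2)^{1/2}$, and it matters only where the sum is at most one. This proves (2).

Call block $i$ saturated if $|c_{i,g}|\ge4/5$ for all $g$. A saturated block has $\max_\pm\sigma_i^\pm\ge1/2$, so it is touched and $\Gamma_i\ge1$. In (3), let $i$ be the first unsaturated block, and choose $g$ with $|c_{i,g}|<4/5$. Every term of $F$ is nondecreasing in $c_{i,g}$, because each $z_j$ lies in $[-1,1]$. Hence $\partial F/\partial c_{i,g}\ge\Gamma_{i-1}/D\ge1/D$. Since $|\partial c_{i,g}/\partial y_{i,g}|=(1-c_{i,g}^2)^{1/2}\ge3/5$, claim (3) follows.

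At most one of the four phases gives $c_{i,g}>3/4$, and the same holds for $-c_{i,g}$. Thus each $\sigma_i^\pm$ is an average of independent $[0,1]$ variables with means at most $1/4$. Hoeffding's inequality proves (4). ∎

### E.2 The MDP

Choose large absolute constants $C_1,C_2$, and then small ones $c_1,c_2$. Set

$$D=\lceil900\log(1/\epsilon)\rceil,\qquad \ell=\frac{C_1D\epsilon}{\rho},\qquad \alpha=4D\epsilon\ell,\qquad M=\Big\lfloor\frac{c_1\Delta}{\alpha}\Big\rfloor,$$

$$k=\Big\lfloor c_2\Big(\frac{G^2\mathcal E}{D^7\epsilon^2}\Big)^{1/3}\Big\rfloor,\qquad \eta=\frac{C_2D\epsilon}{Gk}.$$

As $\epsilon\to0$, both $M$ and $k$ diverge, while $\alpha$, $\eta$, $\alpha/\eta$, $\alpha/\ell$ and $\eta/\ell$ tend to zero. All functions from §E.1 are evaluated at $y=\theta/\ell$.

An action is a triple $(\xi_1,\xi_2,\xi_3)\in\{\pm1\}^2\times\{-1,0,1\}$, whose coordinates the policy draws independently. The reward is $(\xi_1+\xi_2)/2$. Three further parameters $\lambda,L,\chi$ are chosen below, in that order.

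**Cycles.** Let $\mathcal X=\{1,\dots,M\}\times\mathbb Z_{2Dk}$. Cycle $i$ uses the walk of §D with $q=2D$ and

$$h_{i,g}=2\sqrt2\,(\alpha/\eta)\,\Gamma_{i-1}b_{i,g},\qquad g\le2D.$$

These numbers lie in $[-\frac12,\frac12]$ for small $\epsilon$. At state $(i,x)$, the coordinate $\xi_3$ is the move of $P_{h_i}$, and

$$\mathbb E\xi_1=2\alpha(F-\tau_i\Gamma_{i-1}z_i),\qquad \mathbb E\xi_2=2\eta\tau_i\sum_{g\le2D}w_{i,g}f_g(x). \tag{10}$$

The environment executes the move with probability $1-\chi$. Otherwise it jumps to a hub state.

By Lemma D.1(1), the mean of $\eta\sum_gw_{i,g}f_g$ under $\nu_{h_i}$ is $\alpha\Gamma_{i-1}z_i$. Hence *every cycle has mean reward exactly $\alpha F$ under its invariant law*.

**Selector.** Define a distribution on $\mathcal X$ by

$$\nu_\theta(i,x)\propto\exp\big(\lambda i\,\gamma(u_{i-1}-2)\big)\,\nu_{h_i}(x).$$

It is positive, smooth and periodic in $\theta$, so its log-gradient is bounded. Choose an integer $L\ge1$ with $\|\nabla\log\nu_\theta\|\le LG/3$ for all states, parameters and keys. For $o\in\mathcal X$, let $p_o=\frac12\nu_\theta(o)^{1/L}$.

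The selector consists of the hub and trial states $(o,j)$, for $o\in\mathcal X$ and $1\le j\le L$. Its transitions are as follows.

- At the hub, $\xi_3$ is uniform and has no effect. The chain stays with probability $1/2$, and otherwise moves to $(o,1)$ for a uniform $o$.
- At $(o,j)$, the policy takes $\xi_3=1$ with probability $p_o$, and the other two values with equal probabilities.
- If $\xi_3=1$ and $j<L$, the chain moves to $(o,j+1)$. If $\xi_3=1$ and $j=L$, it moves to $o$ with probability $1/L$. In all other cases it returns to the hub.

Throughout the selector, $\mathbb E\xi_1=2\alpha F$ and $\mathbb E\xi_2=0$.

**Feature.** Attach to the state an independent fair sign, redrawn at each step, and let $\phi$ be this sign. Then $A_\theta=1$ and $\omega^*=0$. We omit the sign from the notation.

**Lemma E.2.** *For small $\epsilon$, every $\lambda>0$ and every $\chi\in(0,\frac12)$, the instance satisfies Assumptions 2.1–2.3 with $\kappa=1$, and $J(\theta)=\alpha F(\theta/\ell)$. Conditioned on $\mathcal X$, the stationary distribution is $\nu_\theta$. The stationary mass of the selector is at most $4|\mathcal X|L2^L\chi$.*

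*Proof.* The hub leads to every state, and every state moves to the hub with probability at least $\chi$. This gives Assumption 2.1.

Let $d_0$ be the stationary mass of the hub. The balance equations give $d_\theta(o,j)=d_0p_o^{j-1}/(2|\mathcal X|)$. The flow from the selector into $o$ is therefore $d_0\nu_\theta(o)/(2|\mathcal X|L2^L)$. Since $\nu_\theta$ is invariant under the walks,

$$d_\theta(o)=\frac{d_0\,\nu_\theta(o)}{2|\mathcal X|L2^L\chi}.$$

The trial states have total mass at most $d_0$. This proves both claims about $d_\theta$, and it gives $J=\alpha F$.

Let $\bar r=\mathbb E[r\mid s]-J$. It vanishes on the selector. On cycle $i$ it has mean zero under $\nu_{h_i}$ and satisfies $|\bar r|\le2\eta\tau_i$. Define

$$V=\sum_{j\ge0}(1-\chi)^jP_{h_i}^j\bar r\ \text{ on cycle } i,\qquad V(\mathrm{hub})=0,\qquad V(o,j)=\frac{p_o^{L-j+1}V(o)}{L}.$$

Then $\sum_op_o^LV(o)=2^{-L}\sum_o\nu_\theta(o)V(o)=0$. This identity gives the Poisson equation at the hub, and it also gives $d_\theta^\top V=0$. The Poisson equation holds at the other states by construction. Hence $V=V^\theta$.

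By Lemma E.1(2), $V$ is nonzero on at most one cycle. The trial states and the attached sign multiply its squared norm by at most four. Lemma D.1(3) now gives

$$\|V^\theta\|^2\le C\eta^2(Dk)^5=CC_2^2D^7k^3\epsilon^2/G^2\le\mathcal E$$

for small $c_2$. This is Assumption 2.2.

By Lemma E.1(1), $\|\nabla^2J\|\le C\alpha/\ell^2\le\rho$ for large $C_1$. Moreover,

$$|J|\le2c_1\Delta,\qquad \|\nabla J\|\le C\sqrt{c_1\rho\Delta}\le C\sqrt{c_1}\,G.$$

For small $c_1$ and $\epsilon$, the range of $J$ is thus at most $\Delta$, and the means of $\xi_1,\xi_2$ lie in $[-\frac12,\frac12]$. On the cycles, the scores of the three action coordinates are respectively at most

$$C(\sqrt{c_1}\,G+\alpha/\ell),\qquad C\eta/\ell,\qquad \frac{C\alpha}{k\eta\ell}=\frac{4CG}{C_2}.$$

Each is at most $G/3$. On the selector, the first bound still holds, the second score is zero, and the third is at most $G/3$ by the choice of $L$. This proves Assumption 2.3. ∎

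### E.3 Keys Are Learned One at a Time

Let $N_0=\lfloor1/(4\eta^2)\rfloor$. Our parameters satisfy

$$MN_0\gtrsim\frac{\rho\Delta}{D^2\epsilon^2}\cdot\frac{G^2k^2}{D^2\epsilon^2}\gtrsim\frac{N_*(\epsilon)}{D^{26/3}}.$$

It therefore suffices to consider an algorithm that makes fewer than $MN_0$ calls. We let it know everything except the keys, and we count its output as one more query. Divide the queries into epochs $n=1,\dots,M$ of length $N_0$.

**An ideal experiment.** In epoch $n$, replace $\sigma_j^\pm$ by zero for all $j\ge n$ in every formula. Near a point that touches no block $j\ge n$, this changes nothing. Call cycle $i$ *safe* at $\theta$ if

$$i=n\ \text{ and }\ u_{n-1}>2,\qquad\text{or}\qquad i<n\ \text{ and }\ u_{n-1}<3.$$

The ideal oracle uses the modified formulas, restarts from $\nu_\theta$, and never jumps to the hub. The experiment stops if the current cycle is unsafe.

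The modified $\nu_\theta$ and the notion of safety depend only on $w_1,\dots,w_{n-1}$. Each unsafe cycle has $\nu_\theta$-mass at most $e^{-\lambda}$. Indeed, an unsafe cycle $i\ge n$ has exponent $0$, while cycle $1$ has exponent $\lambda$. If a cycle $i<n$ is unsafe, its exponent is at most $\lambda(n-1)$, while cycle $n$ has exponent $\lambda n$.

**What a safe transition reveals.** The modified $F$ does not depend on $w_{n+1},\dots,w_M$. It depends on $w_n$ only through the term $\Gamma_{n-1}z_n$.

- In a safe cycle $i<n$, the function $\Gamma_{n-1}$ vanishes near $\theta$. The probabilities and scores depend only on $w_1,\dots,w_{n-1}$.
- In a safe cycle $n$, we have $\tau_n=1$ near $\theta$. The term $\Gamma_{n-1}z_n$ then cancels from the mean of $\xi_1$ in (10). The law of $\xi_3$ does not involve $w_n$. The mean of $\xi_2$ is locally constant in $\theta$, so its score is zero.

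Consequently, up to the end of epoch $n$, the keys $w_n,\dots,w_M$ affect the ideal experiment only through the bias of $\xi_2$ in cycle $n$ during that epoch. This bias is at most $2\eta$ in absolute value.

**No block is touched early.** Let $E_n$ be the event that a query in epoch $n$ touches some block $j\ge n$. Let $\mathbb P_0$ be the law of the ideal experiment when $\xi_2$ is made fair in cycle $n$ during epoch $n$. Under $\mathbb P_0$, the queries up to the end of that epoch are independent of $w_n,\dots,w_M$. Lemma E.1(4) gives

$$\mathbb P_0(E_n)\le2N_0Me^{-D/72}.$$

Up to the end of epoch $n$, the likelihood ratio of the ideal experiment with respect to $\mathbb P_0$ has second moment at most $(1+4\eta^2)^{N_0}\le e$. By Cauchy–Schwarz and a union bound,

$$\mathbb P_{\mathrm{ideal}}\Big(\bigcup_nE_n\Big)\le M\sqrt{2eN_0M}\;e^{-D/144}\le\frac14.$$

The last inequality holds for small $\epsilon$, since then $M\le\epsilon^{-2}$ and $N_0\le\epsilon^{-4}$.

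**Return to the real oracle.** Couple the real and ideal experiments. Until some $E_n$ occurs, they can differ only if a restart lands in the selector or in an unsafe cycle, or if a transition jumps to the hub.

Continuing a trajectory creates no other discrepancy. Its cycle and parameter stay fixed, so it stays safe within its epoch $n$. In a later epoch $n'$, its cycle index is less than $n'$, and $u_{n'-1}=0$ because the parameter touches no block $j\ge n$. It is therefore still safe.

By Lemma E.2, the probability of a discrepancy in one call is at most

$$Me^{-\lambda}+4|\mathcal X|L2^L\chi+\chi.$$

Choose $\lambda$ large, then $L$ as in §E.2, and then $\chi$ small, so that this is at most $1/(4MN_0)$.

With probability at least $1/2$, the experiments agree and no $E_n$ occurs. In that case the output does not touch block $M$, and Lemma E.1(3) gives

$$\|\nabla J(\widehat\theta)\|\ge\frac{\alpha}{\ell}\cdot\frac3{5D}=\frac{12}5\epsilon.$$

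The expectation of $\|\nabla J(\widehat\theta)\|^2$ over the keys and the run thus exceeds $\epsilon^2$. The same inequality holds for at least one fixed choice of keys. ∎
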